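\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\pf}{\noindent {\it Proof:} }
\newcommand{\bbox}{\hfill $\Box$\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}
\title{{\bf Optimal tail lower bounds under bounded zero bias couplings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ have mean zero, variance $\sigma^2$ and a zero bias coupling with $|Y^*-Y|\le c$. Goldstein and I\c{s}lak bounded the tail of such a variable from above. We show that when $\sigma\ge c$ every such $Y$ satisfies the converse inequality
\[
\PP(Y>t)\ge \frac{\sigma}{23(t+2\sigma)}\exp\left(-\frac{t^2}{2(\sigma^2-ct)}\right)
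\quad\mbox{for } 0\le t\le \frac{\sigma^2}{ec}.
\]
As $\sigma/c\to\infty$ we determine the smallest possible value of $\PP(Y>t)$ up to a factor $1+o(1)$, from $t\gg\sigma$ until just short of the level at which it becomes zero. That level is
\[
\frac{\sigma^2}{ec}+\alpha\left(\frac{\sigma^2c}{2e}\right)^{1/3}-\frac{5c}{3}+o(c),
\]
where $-\alpha$ is the largest zero of the Airy function. The converse inequality is applied to Hoeffding's permutation statistic.
\end{abstract}

\section{Introduction}

Let $Y$ have mean zero and variance $\sigma^2\in(0,\infty)$. Following \cite{GR}, a variable $Y^*$ has the $Y$-zero bias distribution if
\begin{equation}\label{zb}
\EE[Yf(Y)]=\sigma^2\EE[f'(Y^*)]
\end{equation}
for all Lipschitz $f$. Equivalently, $Y^*$ has density $\EE[Y\ind(Y>x)]/\sigma^2$. \cite{GI} proved that if $Y^*-Y\le c$ in some coupling, and the moment generating function of $Y$ is finite on $[0,1/c)$, then
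\begin{equation}\label{GIbound}
\PP(Y\ge t)\le\exp\left(-\frac{t^2}{2(\sigma^2+ct)}\right)\quad\mbox{for } t\ge0.
\end{equation}
Further upper bounds based on zero biasing were given by \cite{Wir}, \cite{AJ} and \cite{AM}. In their Remark 2.1, Goldstein and I\c{s}lak caution that the true tail can be lighter than (\ref{GIbound}) suggests. We ask how much lighter it can be when $|Y^*-Y|\le c$. The answer limits the improvement on (\ref{GIbound}) that any additional information about $Y$ could bring.

The closest earlier result that we know is Corollary 3.1 of \cite{CFS}. It states that when $|Y^*-Y|\le c$,
\begin{equation}\label{CFSbound}
\frac{\PP(Y\ge\sigma x)}{1-\Phi(x)}=1+O(1)(1+x^3)\frac c\sigma
\quad\mbox{for } 0\le x\le(\sigma/c)^{1/3}.
\end{equation}
Cram\'er-type theorems under other Stein identities appear in \cite{LZ} and, using identities of higher order, in \cite{LLL}. Two-sided estimates of a moment generating function give tail lower bounds through the Paley--Zygmund inequality, see \cite{ZZ}, at the cost of a constant factor in the exponent. For sums of independent variables, converse exponential inequalities go back to \cite{Kol}, and sharp versions are given by \cite{FGL}.

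Here the bounded coupling is the only structure assumed, and $x$ may be of order $\sigma/c$. We prove an explicit lower bound and construct distributions which show that its exponent cannot be improved. We also find the asymptotic prefactor of the smallest possible tail, and the level at which that tail vanishes.

Both the bounds and the constructions are governed by the delay equation $\sigma^2q'(x)=-xq(x-c)$. The constant $1/e$ in our results is the classical threshold above which all solutions of $y'(x)=-py(x-1)$ oscillate, see \cite{GL}. We study our equation by a contour integral and the saddle point method, as \cite{dB} did for Dickman's function; the latter function was linked to bounded size bias couplings by \cite{AB}. The Airy function enters in the standard way, through two coalescing saddle points, see \cite{CFU}.

The theorems are stated in Section \ref{main}, applied in Section \ref{hoeff} and proved in Section \ref{proofs}.

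\section{Main Results}\label{main}

For $0\le u\le1/e$ let $h=h(u)$ be the solution in $[0,1]$ of $he^{-h}=u$, and set
\[
I(u)=\int_0^uh(s)\,ds=(1+h+h^2)e^{-h}-1.
\]
Then $I(u)\ge u^2/2$ and $I(1/e)=3/e-1$. We state our results for the right tail. They apply to the left tail on replacing $(Y,Y^*)$ by $(-Y,-Y^*)$.

\begin{theorem}\label{explicit}
Let $Y$ have mean zero, variance $\sigma^2$ and a zero bias coupling with $|Y^*-Y|\le c$, where $0<c\le\sigma$. Then for $0\le t\le\sigma^2/(ec)$,
\begin{align}
\PP(Y>t)&\ge\frac{\sigma}{23(t+2\sigma)}\exp\left(-\frac{\sigma^2}{c^2}\,I\!\left(\frac{ct}{\sigma^2}\right)\right)\label{lower1}\\
&\ge\frac{\sigma}{23(t+2\sigma)}\exp\left(-\frac{t^2}{2(\sigma^2-ct)}\right).\label{lower2}
\end{align}
\end{theorem}

In this range, and apart from the prefactor, there is thus no $Y$ for which (\ref{GIbound}) can be improved by more than changing the sign of $c$.

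We next identify the smallest possible tail. Since $Y^*/c$ has the $(Y/c)$-zero bias distribution, we may take $c=1$, and we then write $v$ for the variance. Let ${\cal C}_v$ be the class of variables with mean zero and variance $v$ whose laws admit a zero bias coupling with $|Y^*-Y|\le1$, and let
\[
\ell_v(t)=\inf_{Y\in{\cal C}_v}\PP(Y>t).
\]
For general $\sigma$ and $c$ the corresponding infimum is $\ell_{\sigma^2/c^2}(t/c)$. With $-\alpha=-2.3381\ldots$ the largest zero of the Airy function $\Ai$, put
\[
\kappa=\left(\frac{v}{2e}\right)^{1/3}\quad\mbox{and}\quad\beta=\frac ve+\alpha\kappa-\frac53.
\]

\begin{theorem}\label{sharp}
In (a) and (b) let $v\to\infty$, with $t$ depending on $v$.

(a). If $t/\sqrt v\to+\infty$ and $(v/e-t)/\kappa\to+\infty$, then with $u=t/v$ and $h=h(u)$,
\[
\ell_v(t)\sim\frac{e^{-vI(u)-h/2}}{h(1+u)\sqrt{2\pi v(1-h)}}.
\]

(b). If $(\beta-t)/\kappa$ is bounded and $\kappa(\beta-t)\to+\infty$, then
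\[
\ell_v(t)\sim\frac{e^{(1-2/e)v-t}}{(e+1)\kappa}\,\Ai\left(\frac{\beta-t}{\kappa}-\alpha\right).
\]

(c). There are absolute constants $C$ and $v_0$ such that for $v\ge v_0$ we have $\ell_v(\beta-C/\kappa)>0$, while some $Y\in{\cal C}_v$ satisfies $Y\le\beta+C/\kappa$ almost surely. For such $v$, every $Y$ with mean zero, variance $v$ and a zero bias coupling obeying only $Y-Y^*\le1$ has $\PP(Y>\beta-C/\kappa)>0$.
\end{theorem}

For bounded $t/\sqrt v\ge0$, (\ref{CFSbound}) gives $\ell_v(t)\sim1-\Phi(t/\sqrt v)$. With Theorem \ref{sharp}, this describes $\ell_v(t)$ for all $t\ge0$ with $|t-\beta|\gg v^{-1/3}$. As $u\le h\le eu$, it follows that for large $\sigma/c$ the bound (\ref{lower1}) is best possible on $0\le ct/\sigma^2\le1/e-\varepsilon$, up to a factor depending only on $\varepsilon$. Part (c) shows that the constant $1/e$ in the range of Theorem \ref{explicit} cannot be increased.

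\begin{remark}
Let $Y$ be bounded above, with $Y-Y^*\le c$ and moment generating function $m$. Reversing the differential inequality of \cite{GI} gives $m'(s)/m(s)\ge\sigma^2se^{-cs}$ for $s>0$. Taking $s=1/c$ shows at once that the essential supremum of $Y$ is at least $\sigma^2/(ec)$. This calculation also suggests the rate $I$. It does not supply an extremal distribution, since $m'/m$ is increasing and $se^{-cs}$ is not. The natural candidate, $v$ minus a Poisson variable of mean $v$, lies in ${\cal C}_v$ but has essential supremum $v$, which is asymptotically $e$ times the optimum.
\end{remark}

\begin{remark}
Let $P$ be Poisson with mean $v/M^2$ and let $Y=M(P-v/M^2)$. Then $Y^*=Y+MU$ with $U$ independent and uniform on $[0,1]$, and $\PP(Y>0)\le v/M^2$. Letting $M\to\infty$ shows that the one-sided condition $Y-Y^*\le c$ does not suffice in Theorem \ref{explicit}. Taking $M=1$ and $v\to0$ shows that some lower bound on $\sigma/c$ is also needed.
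\end{remark}

\section{Hoeffding's permutation statistic}\label{hoeff}

Let $(a_{ij})$ be a real $n\times n$ array with $n\ge3$, let $\pi$ be a uniform random permutation, and let $Y=\sum_{i=1}^na_{i\pi(i)}$ have mean $\mu_A$ and variance $\sigma_A^2>0$. Write $\|a\|=\max_{i,j}|a_{ij}-n^{-1}\sum_ka_{ik}|$.

\begin{theorem}\label{perm}
If $\sigma_A\ge8\|a\|$, then for $0\le t\le\sigma_A^2/(8e\|a\|)$ both $\PP(Y-\mu_A>t)$ and $\PP(Y-\mu_A<-t)$ are at least
\[
\frac{\sigma_A}{23(t+2\sigma_A)}\exp\left(-\frac{t^2}{2(\sigma_A^2-8\|a\|t)}\right).
\]
\end{theorem}

\pf The variable $Y-\mu_A$ has a zero bias coupling bounded by $8\|a\|$, by Theorem 2.1 of \cite{Gol}; see also the proof of Theorem 3.1 of \cite{GI}. Apply Theorem \ref{explicit}. \bbox

Theorem \ref{perm} bounds the $p$-value of a permutation test from below. For bounded arrays with variance of order $n$ it reaches deviations of order $n$, whereas the normal approximations of \cite{CFS} and \cite{Fro} stop at order $n^{2/3}$. We do not claim that its constants are optimal for permutation statistics.

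\section{Proofs of the Main Results}\label{proofs}

Throughout this section $c=1$ and $\sigma=\sqrt v$, and $Y$ has mean zero and variance $v$.

\subsection{A comparison lemma}

\begin{lemma}\label{median}
If $Y-Y^*\le1$ then $\PP(Y^*>-1)\ge\frac12-\frac1{16v}$.
\end{lemma}

\pf Mills' ratio $R(x)=e^{x^2/2}\int_x^\infty e^{-s^2/2}ds$ satisfies $R'=xR-1$, and $x/(1+x^2)<R(x)<1/x$ for $x>0$. Hence the even function $\varphi(x)=R(|x|/\sigma)/(2\sigma)$ decreases on $[0,\infty)$, has $|\varphi'|\le1/(2v)$, and makes $x\varphi(x)$ increasing. It solves the Stein equation $v\varphi'(x)=x\varphi(x)+\frac12-\ind(x>0)$ for $x\ne0$. Applying (\ref{zb}) to $\varphi(\cdot+1)$ and using $Y^*+1\ge Y$,
\[
\EE[Y\varphi(Y+1)]\ge\EE[Y\varphi(Y)]+\tfrac12-\PP(Y^*>-1).
\]
The quantity $y(\varphi(y+1)-\varphi(y))$ is nonpositive unless $-1/2<y<0$, and there it is at most $|y|(1-2|y|)/(2v)\le1/(16v)$. \bbox

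For $t\ge0$ and $Q$ continuous on $[-1,t]$ define, with $z_+=\max(z,0)$,
\[
L_tQ(z)=vQ(z)-\int_{z_+}^txQ(x-1)\,dx-t\int_{t-1}^tQ(x)\,dx,\quad -1\le z\le t.
\]

\begin{lemma}\label{compare}
Suppose $Q\ge0$ and $L_tQ\ge\nu$ on $[-1,t]$ for a constant $\nu>0$. Then
\[
\ell_v(t)\ge\frac{\frac12-\frac1{16v}}{1+B}\quad\mbox{where}\quad
B=(t+1+\sigma)\left(\frac{1+t/v}{\nu}\int_{-1}^tQ+\frac1v\right).
\]
Moreover, $\PP(Y>t)>0$ whenever $Y-Y^*\le1$.
\end{lemma}

\pf We first build a test function. Let $T(x)=\min(x+1,t)$, so that
\[
L_tQ(z)=vQ(z)-\int_{-1}^tT(x)\ind(T(x)\ge z)Q(x)\,dx.
\]
On $[-1,t]$ set $f_0=0$ and
\[
f_{n+1}(z)=\frac1v\int_{-1}^z\big(1+T(x)f_n(T(x))\big)\,dx.
\]
As $T\ge0$ on this interval, induction gives $0\le f_n'\le f_{n+1}'$. Writing $f_n(T(x))=\int_{-1}^{T(x)}f_n'$ and using Fubini's theorem, with the integrals below taken over $[-1,t]$,
\[
\int vQf_n'\le\int vQf_{n+1}'=\int Q+\int(vQ-L_tQ)f_n'\le\int Q+\int vQf_n'-\nu f_n(t).
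\]
Thus $f_n(t)\le\nu^{-1}\int Q$. By monotone convergence $f_n$ increases to a function $f$ with $f(-1)=0$, $f(t)\le\nu^{-1}\int Q$ and
\begin{equation}\label{fode}
vf'(z)=1+T(z)f(T(z)).
\end{equation}
Extend $f$ to $[t,t+1]$ by the same equation, so that $f(t+1)=(1+t/v)f(t)+1/v$. Let $B_0=(t+1+\sigma)f(t+1)$, which is at most $B$. Put $f(z)=B_0/(z+\sigma)$ for $z\ge t+1$ and $f(z)=0$ for $z\le-1$. Then $f$ is bounded and Lipschitz. The function $g(y)=yf(y)$ is nonpositive on $(-\infty,0]$, nondecreasing on $[0,\infty)$, and at most $B_0$.

We claim that for $|y-z|\le1$ and $z\notin\{-1,t+1\}$,
\begin{equation}\label{pointwise}
vf'(z)-g(y)\ge\ind(z>-1)-(1+B_0)\ind(y>t).
\end{equation}
There are four cases.
\begin{enumerate}
\item If $z<-1$ then $y<0$, and the left side is nonnegative.
\item If $-1<z<t+1$ and $y\le t$ then $y\le T(z)$. Hence $g(y)\le g(T(z))$, and the left side is at least $1$ by (\ref{fode}).
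\item If $-1<z<t+1$ and $y>t$ then the left side is at least $-B_0$.
\item If $z>t+1$ then $y>t$. Since $z\ge1$ we have $\sigma(z+1+\sigma)\le(z+\sigma)^2$, so
\[
g(y)-vf'(z)\le B_0\left(1-\frac{\sigma}{z+1+\sigma}+\frac{\sigma^2}{(z+\sigma)^2}\right)\le B_0.
\]
\end{enumerate}
As $Y^*$ has a density, (\ref{pointwise}) holds almost surely at $(y,z)=(Y,Y^*)$. Taking expectations and using (\ref{zb}) gives $\PP(Y^*>-1)\le(1+B_0)\PP(Y>t)$. The first claim now follows from Lemma \ref{median}.

For the second, suppose $Y-Y^*\le1$ and $Y\le t$ almost surely. The formula for the density of $Y^*$ gives $Y^*\le t$, so case 4 does not occur. The other cases use only $y\le z+1$. We obtain $\PP(Y^*>-1)=0$, which contradicts $\PP(Y^*>-1)\ge\PP(Y>0)>0$. \bbox

\noindent\emph{Proof of Theorem \ref{explicit}:} Take $Q(x)=\exp(-vI(x_+/v))$, and write $u=t/v$ and $h=h(u)$. Since $h(\cdot)$ is increasing, $Q(x-s)\le Q(x)e^{sh(x/v)}$ for $0\le x\le t$ and $0\le s\le1$. Therefore
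\[
xQ(x-1)\le vh(x/v)Q(x)=-vQ'(x)\quad\mbox{and}\quad t\int_{t-1}^tQ\le v(1-e^{-h})Q(t).
\]
As $Q(z)=Q(z_+)$, Lemma \ref{compare} applies with $\nu=ve^{-h-vI(u)}$. For $\sigma\ge1$,
\[
\int_{-1}^tQ\le1+\sigma\sqrt{\pi/2}\le2.26\,\sigma\quad\mbox{and}\quad(1+u)e^h\le e+1\le3.72.
\]
Hence $B\le9.41(t+2\sigma)e^{vI(u)}/\sigma$, and $1+B\le10(t+2\sigma)e^{vI(u)}/\sigma$. Since $\frac12-\frac1{16v}\ge\frac7{16}$ and $7/160>1/23$, we obtain (\ref{lower1}).

For (\ref{lower2}) we need $I(u)\le u^2/(2(1-u))$. The Lagrange series $h(u)=\sum_{n\ge1}n^{n-1}u^n/n!$ gives
\[
I(u)-\frac{u^2}{2(1-u)}=-\frac{u^3}6-\frac{u^4}8+\sum_{n\ge4}\left(\frac{n^{n-1}}{(n+1)!}-\frac12\right)u^{n+1}.
\]
The coefficients in the sum are positive, because $n^{n-1}/(n+1)!$ equals $8/15$ at $n=4$ and has successive ratios $(1+1/n)^nn/(n+2)>1$ from there on. The difference divided by $u^5$ is therefore increasing on $(0,1/e]$. It is negative at $1/e$, as $3/e-1<0.104$ and $1/(2e(e-1))>0.107$. \bbox

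\subsection{A solution of the delay equation}

For $\re\zeta>0$ let $G(\zeta)=\exp(v(\zeta\log\zeta-\zeta+1))$. For real $x$ and $\rho>0$ define
\[
q(x)=\frac1{2\pi i}\int_{\rho-i\infty}^{\rho+i\infty}\zeta^xG(\zeta)\,d\zeta
\quad\mbox{and}\quad
N(x)=vq(x)-x\int_{x-1}^xq(s)\,ds.
\]
The function $G$ decays exponentially on vertical lines, locally uniformly in $\rho$. So $q$ is smooth and independent of $\rho$, and it is real by conjugate symmetry.

\begin{lemma}\label{basic}
The function $q$ satisfies
\begin{equation}\label{dde}
vq'(x)=-xq(x-1)\quad\mbox{for all } x\in\mathbb{R}.
\end{equation}
On $(-\infty,0]$ it is nonnegative and nondecreasing, and it decays faster than any exponential as $x\to-\infty$.
\end{lemma}

\pf Since $G'=v(\log\zeta)G$, integration by parts gives (\ref{dde}).

There is a totally skewed $1$-stable variable $X$ with $\EE e^{-\zeta X}=e^{v\zeta\log\zeta}$ for $\zeta>0$, see Proposition 1.2.12 of \cite{ST}. With $S=-X-v$, analytic continuation gives $G(\zeta)=e^v\EE e^{\zeta S}$ for $\re\zeta>0$. By Fourier inversion, $k(s)=(2\pi i)^{-1}\int e^{-\zeta s}G(\zeta)\,d\zeta$ is $e^v$ times the density of $S$. For $x<0$ we have $\zeta^x=\Gamma(-x)^{-1}\int_0^\infty s^{-x-1}e^{-\zeta s}ds$, so by Fubini's theorem
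\[
q(x)=\frac1{\Gamma(-x)}\int_0^\infty s^{-x-1}k(s)\,ds\ge0.
\]
Monotonicity follows from (\ref{dde}). For $x\le0$ we then have $vq(x)\ge\int_{x-1}^x|s|q(s-1)\,ds\ge|x|q(x-2)$, which gives the decay. \bbox

Write $\lambda=v/e=2\kappa^3$ and $F(\xi)=\Ai(-\xi)$. The function $F$ is positive on $(-\infty,\alpha)$ and has a simple zero at $\alpha$.

\begin{lemma}\label{asym}
Let $v\to\infty$.

(i). If $x\ge0$ and $(\lambda-x)/\kappa\to+\infty$, then with $h=h(x/v)$,
\[
q(x)\sim\frac{e^{-vI(x/v)-h/2}}{\sqrt{2\pi v(1-h)}}\quad\mbox{and}\quad N(x)\sim ve^{-h}q(x).
\]

(ii). Let $\xi=(x-\lambda+5/3)/\kappa$ and $D(x)=\kappa^{-1}(1+\xi^2/(6\kappa))e^{v-2\lambda-x-1}$. Uniformly for $\xi$ in bounded sets,
\[
q(x)=D(x)\big(F(\xi-1/\kappa)+O(\kappa^{-2})\big),\qquad
N(x)=\lambda D(x)\big(F(\xi)+O(\kappa^{-2})\big).
\]

(iii). For large $v$ the function $q$ is positive and nonincreasing on $[0,\beta+1/2]$, and $\int_{-1}^{\beta+1/2}q\to1/2$. If $t\le\beta+1/2$ and $t/\sigma\to+\infty$, then $\int_{-\infty}^tq\ge1-o(1)$.
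\end{lemma}

\pf For any $h\in[0,1)$ let $\rho=e^{-h}$ and $V=v\rho(1-h)$. Substituting $\zeta=\rho(1+iy)$ gives, for real $d$,
\begin{equation}\label{saddle}
q(vh\rho+d)=\frac{e^{-vI(h\rho)}\rho^{d+1}}{2\pi}\int_{-\infty}^\infty(1+iy)^de^{v\rho\,\omega(iy)}\,dy,
\end{equation}
where
\[
\omega(w)=(1+h+w)\log(1+w)-(1+h)w=\tfrac12(1-h)w^2+O(|w|^3)
\]
as $w\to0$, uniformly in $h$. We have $\re\omega(iy)=\frac{1+h}2\log(1+y^2)-y\arctan y$. Also $\log(1+y^2)\le y\arctan y$, by comparing derivatives, and $y\arctan y\ge\frac\pi4\min(y^2,|y|)$. So for $|d|\le V/2$,
\begin{equation}\label{dom}
\big|(1+iy)^de^{v\rho\,\omega(iy)}\big|\le e^{-\frac12(V-|d|)\,y\arctan y}\le e^{-\frac V6\min(y^2,|y|)}.
\end{equation}

(i). Take $h=h(x/v)$, so that $vh\rho=x$. Since $1/e-he^{-h}$ is comparable to $(1-h)^2$ on $[0,1]$, the hypothesis says that $v(1-h)^3\to\infty$. Hence $V\to\infty$, and $v\rho\,\omega(ir/\sqrt V)\to-r^2/2$ for each $r$. By (\ref{dom}) and dominated convergence,
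\[
q(x+d)\sim\frac{e^{-vI(x/v)-(d+1)h}}{\sqrt{2\pi V}}\quad\mbox{uniformly for }-1\le d\le0.
\]
The case $d=0$ is the first claim. The second follows because $x\int_0^1e^{hs}ds=v(1-e^{-h})$.

(ii). Take $h=1-1/\kappa$. Then $V\ge2\kappa^2$ and $d=x-vh\rho=O(\kappa)$, so (\ref{dom}) applies for large $v$. Put $y=r/\kappa$ and $\zeta=e^{-1+z/\kappa}$, that is, $z=1+\kappa\log(1+ir/\kappa)$. With $\eta=(x+1-\lambda)/\kappa$,
\[
q(x)=\frac{e^{v-2\lambda-x-1}}{\kappa}\cdot\frac1{2\pi i}\int e^{\Psi(z)}dz,\qquad
\Psi(z)=\eta z+\lambda\left[\Big(\frac z\kappa-2\Big)e^{z/\kappa}+2+\frac z\kappa\right].
\]
The function $e^{\Psi(z)}dz/dr$ is proportional to the integrand in (\ref{saddle}), and its modulus at $r=0$ is $e^{\Psi(1)}=O(1)$. By (\ref{dom}) it is $O(e^{-\min(r^2,\kappa|r|)/3})$. The range $|r|>\log\kappa$ therefore contributes $O(\kappa^{-2})$ to the integral.

For $|r|\le\log\kappa$ we have $\re z\ge1$ and $z=1+ir+O(r^2/\kappa)$. Taylor expansion gives
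\[
e^{\Psi(z)}=e^{\eta z+z^3/3}\left(1+\frac{z^4}{6\kappa}+O\Big(\frac{|z|^8}{\kappa^2}\Big)\right),\qquad
\big|e^{\eta z+z^3/3}\big|=O(e^{-r^2}).
\]
The error term integrates to $O(\kappa^{-2})$. For the two main terms, extend the arc by vertical rays at a further cost of $O(\kappa^{-2})$, and move the contour to $\re z=1$. Since $F(\eta)=(2\pi i)^{-1}\int_{1-i\infty}^{1+i\infty}e^{\eta z+z^3/3}dz$, we find
\begin{equation}\label{qairy}
q(x)=\frac{e^{v-2\lambda-x-1}}{\kappa}\left(F(\eta)+\frac{F^{(4)}(\eta)}{6\kappa}+O(\kappa^{-2})\right).
\end{equation}
Apply this at $x-s$ for $0\le s\le1$. Using $x/v=1/e+O(\kappa^{-2})$, $\int_0^1e^sds=e-1$ and $\int_0^1se^sds=1$, we obtain
\begin{equation}\label{Nairy}
N(x)=\frac{\lambda e^{v-2\lambda-x-1}}{\kappa}\left(F(\eta)+\frac{F'(\eta)}\kappa+\frac{F^{(4)}(\eta)}{6\kappa}+O(\kappa^{-2})\right).
\end{equation}
Airy's equation $F''=-\eta F$ gives $F^{(4)}=\eta^2F-2F'$. Up to $O(\kappa^{-2})$, the brackets in (\ref{qairy}) and (\ref{Nairy}) are thus
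\[
\Big(1+\frac{\eta^2}{6\kappa}\Big)F\Big(\eta-\frac1{3\kappa}\Big)\quad\mbox{and}\quad
\Big(1+\frac{\eta^2}{6\kappa}\Big)F\Big(\eta+\frac2{3\kappa}\Big),
\]
respectively. As $\xi=\eta+2/(3\kappa)$, this proves (ii).

(iii). By (i) there is a constant $K$ such that $q>0$ on $[0,\lambda-K\kappa]$ for all large $v$. On $[\lambda-K\kappa,\beta+1/2]$ the variable $\xi$ is bounded and $\xi-1/\kappa\le\alpha-1/(2\kappa)$. There $F(\xi-1/\kappa)$ is at least a positive constant times $1/\kappa$, so $q>0$ by (ii). Monotonicity follows from (\ref{dde}).

Taking $h=0$ and $d=\sigma s$ in (\ref{saddle}) and (\ref{dom}) gives, for each real $s$,
\[
\sigma q(\sigma s)\to\frac1{2\pi}\int_{-\infty}^\infty e^{irs-r^2/2}dr=\frac{e^{-s^2/2}}{\sqrt{2\pi}}.
\]
The last claim of (iii) follows by Fatou's lemma. By (i), $q(x)=O(\sigma^{-1}e^{-x^2/(2v)})$ uniformly on $[0,v/4]$, so $\int_0^{v/4}q\to1/2$ by dominated convergence. By monotonicity, the integrals over $[-1,0]$ and $[v/4,\beta+1/2]$ are at most $q(0)$ and $vq(v/4)$, and both tend to zero. \bbox

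\subsection{The extremal distributions}

In the following examples $Y=Y^*+1$, except when $Y$ falls on an atom at $t$ or at the top of its support.

\begin{lemma}\label{examples}
Let $0<t<v-2$ and suppose $q>0$ on $[0,t]$.

(i). If $N(t)=0$, then some $Y\in{\cal C}_v$ satisfies $Y\le t$ almost surely.

(ii). If $N(t)>0$, then some $Y\in{\cal C}_v$ satisfies
\[
\PP(Y>t)\le\frac{N(t)}{t(1+t/v)\int_{-\infty}^tq}.
\]
\end{lemma}

\pf Let $p\ge0$ be right continuous and of bounded variation, vanishing at $\pm\infty$, with $M=\int p\in(0,\infty)$ and $\int x^2p<\infty$. Let $T$ satisfy $|T(x)-x|\le1$ wherever $p(x)>0$, and let $\mu$ be the image of $p(x)dx$ under $T$. Suppose that, as measures,
\begin{equation}\label{balance}
-v\,dp(y)=y\,\mu(dy).
\end{equation}
Let $X$ have density $p/M$ and put $Y=T(X)$. Integrating (\ref{balance}) over $\mathbb{R}$ and over $(z,\infty)$ gives
\begin{equation}\label{density}
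\EE Y=0\quad\mbox{and}\quad\EE[Y\ind(Y>z)]=vp(z)/M.
\end{equation}
Integrating the second identity in $z$ gives $\EE Y^2=v$. Hence $X$ has the $Y$-zero bias distribution, and $Y\in{\cal C}_v$. In both constructions below $p=q$ on $(-\infty,t)$, so Lemma \ref{basic} supplies the conditions at $-\infty$.

(i). Take $p=q\ind_{(-\infty,t)}$ and $T(x)=\min(x+1,t)$. Then $\mu$ has density $q(y-1)$ on $(-\infty,t)$ and an atom of mass $\int_{t-1}^tq$ at $t$. Relation (\ref{balance}) reduces to (\ref{dde}) below $t$, and to $N(t)=0$ at $t$.

(ii). Let $p=q$ on $(-\infty,t)$, and let $p$ equal the constant $p_0=N(t)/(v+t)$ on $[t,t+2]$. Continue $p$ continuously beyond $t+2$ by solving $vp'(x)=-xp(x-1)$ on successive unit intervals. The function
\[
\widetilde N(x)=vp(x)-x\int_{x-1}^xp(s)\,ds,\quad x\ge t+2,
\]
is continuous, and $\widetilde N(t+2)=(v-t-2)p_0>0$. Let $b\in(t+2,\infty]$ be its first zero. At a first zero of $p$ beyond $t+2$ we would have $\widetilde N<0$. So $p$ is positive, and hence nonincreasing, on $[t,b)$. It follows that $0<\widetilde N(x)\le(v-x)p(x)$ on $[t+2,b)$, and so $b\le v$.

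Now redefine $p$ to be zero on $[b,\infty)$, and set
\[
T(x)=t\ \mbox{ if } |x-t|\le1,\qquad T(x)=\min(x+1,b)\ \mbox{ otherwise.}
\]
The measure $\mu$ has density $p(y-1)$ on $(-\infty,t)\cup(t+2,b)$, where (\ref{balance}) is the delay equation. It puts no mass on $(t,t+2]$, where $p$ is constant. It has atoms at $t$ and $b$, at which (\ref{balance}) reads
\[
v(q(t)-p_0)=t\left(\int_{t-1}^tq+p_0\right)\quad\mbox{and}\quad vp(b-)=b\int_{b-1}^bp.
\]
These identities hold by the choice of $p_0$ and $b$. Finally (\ref{density}) gives $t\,\PP(Y>t)\le vp_0/M$, and $M\ge\int_{-\infty}^tq$. \bbox

\subsection{Proof of Theorem \ref{sharp}}

Let $v$ be large and $0<t\le\beta+1/2$, so that $t\le v/2$ and $q(0)\le1$. We apply Lemma \ref{compare} to a small perturbation of $q$. By (\ref{dde}), $L_tq(z)=N(t)$ for $0\le z\le t$. On $[-1,0]$ we have $vq'\le q(0)\le1$, so there
\[
L_tq(z)=N(t)-v(q(0)-q(z))\ge N(t)-|z|.
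\]
To remove the last term let $\psi(x)=e^{-x}$. For $0\le z\le t$,
\begin{align*}
L_t\psi(z)&=e^{-t}\big(v-(e-1)t\big)+\int_z^t(v-ex)e^{-x}dx\\
&\ge-\int_\lambda^\infty e(x-\lambda)e^{-x}dx=-e^{1-\lambda}.
\end{align*}
For $-1\le z\le0$ we have $L_t\psi(z)=L_t\psi(0)+v(e^{|z|}-1)\ge v|z|-e^{1-\lambda}$. Hence $Q=q+\psi/v$ is nonnegative on $[-1,t]$ and satisfies
\begin{equation}\label{super}
L_tQ\ge N(t)-e^{-\lambda}\ \mbox{ on }[-1,t],\qquad\int_{-1}^tQ\le\frac12+o(1),
\end{equation}
the second bound by Lemma \ref{asym}(iii).

Suppose now that $t/\sigma\to+\infty$ and $e^\lambda N(t)\to+\infty$. Since $N(t)\le vq(0)=O(\sigma)$, we have $t/N(t)\to\infty$. Lemma \ref{compare} with $\nu=N(t)-e^{-\lambda}$ therefore applies, with
\[
1+B\le(1+o(1))\frac{t(1+t/v)}{2N(t)}.
\]
This gives a lower bound on $\ell_v(t)$. Lemma \ref{examples}(ii) and Lemma \ref{asym}(iii) give the matching upper bound, and so
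\begin{equation}\label{master}
\ell_v(t)\sim\frac{N(t)}{t(1+t/v)}.
\end{equation}

Part (a). Since $I(u)\le3/e-1<1/e$, Lemma \ref{asym}(i) shows that $e^\lambda N(t)\to+\infty$. As $ve^{-h}/t=1/h$, relation (\ref{master}) becomes $\ell_v(t)\sim q(t)/(h(1+u))$, which is the claim.

Part (b). In Lemma \ref{asym}(ii) at $x=t$ we have $\xi=\alpha-(\beta-t)/\kappa$. For bounded $\xi$ we have $D(t)=\exp(-(3/e-1)v+O(\kappa))$, so that
\begin{equation}\label{negligible}
e^{-\lambda}=o\big(\lambda D(t)\kappa^{-2}\big).
\end{equation}
The hypotheses give $\kappa^2F(\xi)\to+\infty$, because the zero of $F$ at $\alpha$ is simple. Hence $N(t)\sim\lambda D(t)F(\xi)$ and $e^\lambda N(t)\to+\infty$. Since $t(1+t/v)\sim\lambda(e+1)/e$, the claim follows from (\ref{master}).

Part (c). Let $t_\pm=\beta\pm C/\kappa$, which correspond to $\xi=\alpha\pm C/\kappa^2$. By Lemma \ref{asym}(ii), (\ref{negligible}) and $F'(\alpha)<0$, we may fix $C$ so that for all large $v$
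\[
N(t_-)>e^{-\lambda}\quad\mbox{and}\quad N(t_+)<0.
\]
By (\ref{super}), Lemma \ref{compare} applies at $t_-$. It gives $\ell_v(t_-)>0$, and also $\PP(Y>t_-)>0$ under the one-sided condition. The continuous function $N$ has a zero $t_0\in(t_-,t_+)$, and $q>0$ on $[0,t_0]$ by Lemma \ref{asym}(iii). Lemma \ref{examples}(i) then yields $Y\in{\cal C}_v$ with $Y\le t_0<t_+$ almost surely. \bbox

\end{document}
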